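\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\algbox}[2]{\begin{center}\fbox{\begin{minipage}{15cm}
\begin{center}\textbf{#1}\end{center}#2\end{minipage}}\end{center}}
\newtheorem{Lm}{Lemma}
\newtheorem{Th}{Theorem}
\newtheorem{Cor}{Corollary}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}

\begin{document}
\title{Randomized price adjustment with an optimal cubic rate\\ for the resource allocation problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider resource allocation among $n$ producers with $\mu$-strongly convex costs and any number of products. We construct a mechanism that clears every market to within $\e$ using $O\big(n\ln n+n(R/(\mu\e))^{1/3}\big)$ producer responses in expectation, where $R\geqslant\mu\e$ bounds the $\ell_1$ distance from the starting price to an equilibrium. The second term is optimal among randomized mechanisms. It is polynomially smaller than the known bounds both for accelerated variance reduction and for full-gradient methods in mismatched geometry. If producers report quantities but not costs, the bound grows by a factor $\ln(2n)$. Under the assumptions of Ivanova, Dvurechensky, Gasnikov and Kamzolov, this improves their rate $O(1/N^2)$ for an averaged, approximately feasible plan to $O(1/N^3)$ for an exactly feasible plan, which the producers choose themselves at one common price.
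\end{abstract}

\section{Introduction}

We study an economy in which a Center must obtain prescribed amounts of $m$ products from $n$ producers at the least total cost. The Center does not know the cost functions. It can quote a price vector to a producer and observe the plan that maximizes this producer's profit. We call such an observation a \emph{response}, and we ask how many responses are needed to reach an equilibrium.

Price mechanisms for this problem have been built from the ellipsoid method \cite{FO} and from the dual subgradient method \cite{NS}. Ivanova, Dvurechensky, Gasnikov and Kamzolov \cite{IDGK} assume increasing $\mu$-strongly convex costs and apply an accelerated composite gradient method to the dual problem. Their main result (Theorem~3, and Theorem~5 for $m$ products) bounds the excess cost of an averaged plan after $N$ rounds, that is $nN$ responses, by
\begin{equation}\label{old}
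\frac{148\,m\,n^2\,\bar p_{max}^2}{\mu(N+1)^2},
\end{equation}
where $\bar p_{max}$ is an explicit bound on the prices. The plan may miss the demand by $O(1/N^2)$.

General optimization methods now do better. The dual objective is a sum of $n$ smooth functions, so accelerated variance reduction applies \cite{AZ,LLZ}. Obozov and Gasnikov \cite{OG} found the optimal Euclidean rate for full gradients in every dimension. Further, Slater's condition bounds the prices in the $\ell_1$ norm, whereas the smoothness is Euclidean. In this mismatched geometry Ouyang \cite{Ou} obtained the rate $1/N^3$ for quadratics. Loginov et al.\ \cite{Log} obtained it for all smooth convex functions up to logarithms; see also \cite{MBGM}.

The table lists the resulting numbers of responses for accuracy $\sigma$ in the objective. Here $X=\bar p_{max}^2/(n^2\mu\sigma)\geqslant1$, and constants and additive terms $n\ln n$ are omitted. The four middle rows refer to the dual objective.
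\begin{center}
\begin{tabular}{ll}
\hline
Bound \eqref{old} & $n^3m^{1/2}X^{1/2}$\\
Accelerated gradient with a common price & $n^{3/2}X^{1/2}$\\
Accelerated cutting planes \cite{OG} & $nm\ln(1+(nX)^{1/2}/m)$\\
Accelerated variance reduction \cite{AZ,LLZ} & $nX^{1/2}$\\
Steiner-point level method \cite{Log} & $n^{4/3}X^{1/3}$, times logarithms\\
This paper & $nm\ln(1+X^{1/3}/m)\leqslant nX^{1/3}$\\
\hline
\end{tabular}
\end{center}
Like \cite{OG,Log}, the last row uses function values, which here means that a response includes the cost of the plan. With quantities alone, as in \cite{IDGK}, we lose a factor $\ln(2n)$. In both cases the output is a price at which the actual production meets the demand. For the problem of clearing the markets we also prove a matching lower bound. We count responses only: the Center computes centroids exactly, and we make no claim about its running time.

Several ingredients are borrowed. Running variance reduction inside a proximal step is the Catalyst scheme \cite{LMH}, and removing its logarithm by a relaxed error criterion is the idea of \cite{CJJS}. Our sweeps are variants of SVRG \cite{JZ} and of its reshuffled form \cite{YYS}, and one stopping test comes from \cite{MS}. In the outer method, the extra coordinate for the objective gap, its weight, the trial point and the margin inequality follow \cite{OG}. Repeated regularization for small gradients appears in \cite{AZ2,LOZ}; we use norm penalties, as in Ekeland's principle \cite{Ek}. The lower bound builds on hidden chains \cite{WS,DG}. The main additional difficulty is that a cut must never remove the solution, so an estimate that is correct in expectation does not suffice. We obtain a certified cut from $O(n)$ expected responses.

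The rest of the paper is arranged as follows. Section~2 states the problem. Section~3 isolates the property of the composite gradient step that we need. Section~4 obtains this property with a constant that does not grow with $n$. Section~5 gives the accelerated mechanism and the main theorem, and Section~6 gives the lower bound. Proofs are in the Appendix.

\section{Problem statement}

Producer $k$ has a continuous cost function $f_k:\R^m_+\to\R$ that is nondecreasing in each variable and $\mu$-strongly convex in the Euclidean norm $\norm{\cdot}$. The demand $c\in\R^m$ has $c_{min}=\min_jc_j>0$. The problem is
\[
(P)\qquad f^*=\min\Big\{\sum_{k=1}^nf_k(x_k):\ \sum_{k=1}^nx_k\geqslant c,\ x_k\geqslant0\Big\}.
\]
This is the problem of \cite{IDGK} with the purchase variables eliminated. As there, put
\[
\Delta=\sum_{k=1}^n\big(f_k(2c/n)-f_k(0)\big),\qquad \bar p_{max}=\frac{n\Delta}{c_{min}}.
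\]
For $p\in\R^m$ define the supply and the profit of producer $k$:
\[
x_k(p)=\argmax_{x\geqslant0}\{\ip px-f_k(x)\},\qquad \psi_k(p)=\ip p{x_k(p)}-f_k(x_k(p)).
\]
A response at $p$ is the vector $x_k(p)$. A response \emph{with a cost report} also contains $f_k(x_k(p))$, and hence determines $\psi_k(p)$. A \emph{round} consists of the responses of all producers at one price.

The function $\psi_k$ is convex, with $(1/\mu)$-Lipschitz gradient $x_k(\cdot)$. It therefore satisfies the standard inequalities
\begin{align}
\psi_k(u)-\psi_k(p)-\ip{x_k(p)}{u-p}&\geqslant\tfrac\mu2\norm{x_k(u)-x_k(p)}^2,\label{breg}\\
\ip{x_k(u)-x_k(p)}{u-p}&\geqslant\mu\norm{x_k(u)-x_k(p)}^2.\label{coco}
\end{align}
Write $\psi=\sum_k\psi_k$, $x(p)=\sum_kx_k(p)$ and $L=n/\mu$. The dual problem is
\[
(D)\qquad \min_{p\in\R^m}\ \varphi(p),\qquad \varphi(p)=\psi(p)-\ip cp.
\]
The gradient $\nabla\varphi(p)=x(p)-c$ is the excess supply, and it is $L$-Lipschitz. A price $p^*$ with $x(p^*)=c$ is an \emph{equilibrium} for the demand $c$.

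\begin{Rem}
Negative prices never have to be quoted. If $p_j\leqslant0$, setting the output of product $j$ to zero does not decrease the profit. Since the maximizer is unique, $x_k(p)=x_k(p_+)$.
\end{Rem}

\begin{Lm}\label{price}
Every positive demand has an equilibrium. For $0<\delta\leqslant1$, the demand $d=(1+\delta/2)c$ has an equilibrium of $\ell_1$ norm at most $2\bar p_{max}/n$. If $\norm{x(p)-d}_\infty\leqslant\delta c_{min}/2$, then
\begin{equation}\label{goal}
c\leqslant x(p)\leqslant(1+\delta)c,\qquad 0\leqslant\sum_{k=1}^nf_k(x_k(p))-f^*\leqslant\delta\Delta.
\end{equation}
\end{Lm}

So it is enough to make the excess supply small in $\ell_\infty$, given a price bound in $\ell_1$.

\section{Composite gradient step}

Let $h=\psi+r$, where $r:\R^m\to\R$ is a convex function known to the Center. A \emph{$\Lambda$-step} is a procedure that receives prices $y,q$ and a number $\theta>0$. It returns either
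\begin{itemize}
\item[(S1)] a price $y'$ with $h(y')\leqslant h(y)-\theta$, or
\item[(S2)] a price $y'$ and a vector $G$ such that, for all $u\in\R^m$,
\[
h(y')-h(u)\leqslant\ell(u):=\ip G{q-u}-\frac{\norm G^2}{2\Lambda}+2\theta.
\]
\end{itemize}
The classical example is the composite gradient step
\[
y'=\argmin_u\Big\{\ip{x(q)}u+r(u)+\frac L2\norm{u-q}^2\Big\},\qquad G=L(q-y').
\]
It satisfies $h(y')-h(u)\leqslant\ip G{q-u}-\norm G^2/(2L)$ for all $u$ \cite[Lemma~2.3]{BT}. Thus one round gives an $(n/\mu)$-step. In the next section, $O(n)$ responses at individual prices give an $O(1/\mu)$-step.

\section{Sequential price adjustment for the resource allocation problem}

Put $\eta=\mu/56$ and $\lambda=4/\eta=224/\mu$. For a given price $q'$ let
\[
\tilde r(u)=r(u)+\frac\lambda2\norm{u-q'}^2,\qquad P=\psi+\tilde r,\qquad \bar u=\argmin P.
\]
A \emph{state} $(v,s_1,\dots,s_n)$ consists of a price and a stored plan for each producer.

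\algbox{Sweep over the producers}{
\textbf{Input:} a state $(v,s_1,\dots,s_n)$ and indices $k_1,\dots,k_n$.
\begin{enumerate}
\item Set $v_0=v$ and $s=\sum_ks_k$.
\item For $t=1,\dots,n$, quote to producer $k_t$ the price
\[
p_t=\argmin_u\Big\{\tilde r(u)+\ip su+\frac n{2\eta}\norm{u-v_{t-1}}^2\Big\}
\]
and set $v_t=p_t-\eta\,(x_{k_t}(p_t)-s_{k_t})$.
\item Return the mean price $\frac1n\sum_tp_t$.
\end{enumerate}}

In economic terms, the Center negotiates with one producer at a time. If this producer offers more than its stored plan, the next one is quoted a lower price.

An \emph{epoch} consists of two sweeps from the same state. The first uses independent uniform indices; call its mean price $p^+$. The second uses a uniformly random permutation. Its mean price and the plans $s'_{k_t}=x_{k_t}(p_t)$ form the next state. Since the second sweep meets each producer exactly once, it defines an affine minorant of $\psi$,
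\[
\underline\psi(u)=\sum_{t=1}^n\big(\psi_{k_t}(p_t)+\ip{s'_{k_t}}{u-p_t}\big).
\]
Put $\underline P=\underline\psi+\tilde r$, and measure a state by
\[
\Gamma=\frac\lambda2\norm{v-\bar u}^2+\frac\mu2\sum_{k=1}^n\norm{s_k-x_k(\bar u)}^2.
\]

\begin{Lm}\label{sweep}
Let $\Gamma_j$ be the value of $\Gamma$ before epoch $j=0,1,\dots$, starting from a fixed state. In epoch $j$,
\[
\E\Gamma_{j+1}\leqslant2^{-j-1}\Gamma_0,\qquad \E[P(p^+)-P(\bar u)]\leqslant2^{-j}\Gamma_0,\qquad \E[P(\bar u)-\min\underline P]\leqslant2^{1-j}\Gamma_0.
\]
\end{Lm}

Two stopping tests turn these estimates in expectation into guarantees that always hold.

\algbox{Randomized step with cost reports}{
\textbf{Input:} $y,q,\theta$.
\begin{enumerate}
\item Set $q'=(q+y)/2$ and run epochs from $(q',x_1(y),\dots,x_n(y))$.
\item After each epoch compute $\hat u=\argmin\underline P$, $G=\lambda(q'-\hat u)$ and
\[
a(u)=\underline\psi(\hat u)+r(\hat u)+\ip G{u-\hat u}.
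\]
Stop the epochs when $2h(p^+)-h(y)\leqslant a(q)-\norm G^2/\lambda$.
\item If $h(p^+)\leqslant h(y)-\theta$, return $p^+$ as (S1). Otherwise return $(y,G)$ as (S2).
\end{enumerate}}

\algbox{Randomized step with quantities only}{
\textbf{Input:} $y,q,\theta$.
\begin{enumerate}
\item Set $q'=q$ and run epochs from $(q,x_1(q),\dots,x_n(q))$.
\item After each epoch compute
\begin{align*}
y'&=\argmin_u\{\ip{x(p^+)}u+\tilde r(u)+\tfrac L2\norm{u-p^+}^2\},\\
\xi&=x(y')-x(p^+)-L(y'-p^+).
\end{align*}
\item When $\norm\xi\leqslant\lambda\norm{q-y'}$, return $y'$ and $G=\xi+\lambda(q-y')$ as (S2).
\end{enumerate}}

\begin{Lm}\label{step}
Both procedures are $\lambda$-steps. For every input, the first uses at most $25n$ responses in expectation and the second uses $O(n\ln(2n))$.
\end{Lm}

\section{Accelerated centroid method for the resource allocation problem}

Define $\Phi(K)=1$ for $K\leqslant1$, $\Phi(K)=K$ for $1\leqslant K\leqslant m$, and $\Phi(K)=m(1+\ln(K/m))$ for $K\geqslant m$. This function has the order of $1+m\ln(1+K/m)$. For $K\geqslant1$ it lies between $1+\ln K$ and $K$.

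The general method receives a start $y^0$, a radius $R$, a bound $g$ on the initial gap and a target gap $g'\in(0,g]$. We first enlarge $R$, if necessary, so that $M=(\Lambda R^2/g')^{1/3}\geqslant1$. Put
\[
\nu=\min\{M,m\},\qquad b=\frac R{6\nu},\qquad A=\frac{\nu g'}2,\qquad \pi(u)=(2b)^{-m}\exp\big(-\norm{u-y^0}_1/b\big).
\]
Let $\omega(w)=w\exp(-A/w)$ for $w>0$, and $\omega(w)=0$ otherwise. The method keeps a polyhedron $S\subset\R^m\times\R$, for which we write
\[
Z(s)=\int_S\pi(u)\,\omega(w+s)\,du\,dw.
\]

\algbox{General accelerated centroid method}{
\textbf{Input:} $y^0,R,g,g'$ and a $\Lambda$-step for $h$.

Set $y=y^0$ and $S=\{(u,w):w\leqslant g\}$. Repeat the following $T=\lceil176\,\Phi(M)+44\ln(g/g')\rceil$ times, stopping early if $Z(0)=0$. Then return $y$.
\begin{enumerate}
\item Find the mean $(z,\hat w)$ of the density proportional to $\pi(u)\omega(w)$ on $S$. Find $\theta>0$ with $Z(4\theta)=\frac65Z(0)$.
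\item Set $\tau=4\theta/\hat w$ and $q=(1-\tau)y+\tau z$. Call the step with $(y,q,\theta)$.
\item Apply the first rule that fits.
\begin{itemize}
\item[(i)] If the outcome is (S1), or $\ell(y)\leqslant-\theta$, set $y=y'$ and translate $S$ by $(0,-\theta)$.
\item[(ii)] If $\ell(y)\leqslant4\theta$, set $y=y'$, intersect $S$ with $\{\ip G{u-z}+w-\hat w\leqslant0\}$, and translate the result by $(0,4\theta)$.
\item[(iii)] Otherwise keep $y$ and intersect $S$ with $\{\ip G{u-z}\leqslant0\}$.
\end{itemize}
\end{enumerate}}

The density may be read as the Center's belief about the optimal price $u$ and the gap $w$ that remains at $y$. The trial price $q$ mixes the current price with the forecast $z$. Each negotiation either improves the current price or refutes a fixed share of the belief.

\begin{Lm}\label{centroid}
Let $h$ have a minimizer $u^*$ with $\norm{u^*-y^0}_1\leqslant R$ and $h(y^0)-h(u^*)\leqslant g$. Then the output satisfies $h(y)-h(u^*)\leqslant g'$.
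\end{Lm}

To pass from a small gap to a small excess supply, the Center charges itself an increasing fee for changing prices.

\algbox{Accelerated centroid method for the resource allocation}{
\textbf{Input:} $p^0,R,\e$ and a $\Lambda$-step.
\begin{enumerate}
\item Enlarge $R$, if necessary, so that $\bar K=(\Lambda R/\e)^{1/3}\geqslant1$. Put $\bar\nu=\min\{\bar K,m\}$, $\bar L=\max\{L,\Lambda\}$ and
\[
g_i=\frac{\bar\nu^3\e^2}{32^i\Lambda},\qquad \rho_i=(1-2^{-i})\frac\e2.
\]
\item Obtain $y_0$ by the general method for $h=\varphi$ with input $(p^0,R,\bar LR^2,g_0)$.
\item For $i=1,2,\dots$ obtain $y_i$ by the general method for $h=\varphi+\rho_i\norm{\cdot-y_{i-1}}_1$ with input $(y_{i-1},\,2^{i+1}g_{i-1}/\e,\,g_{i-1},\,g_i)$.
\item Stop at the first $i\geqslant0$ with $g_i\leqslant\e^2/(8L)$ and return $p=(y_i)_+$.
\end{enumerate}}

\begin{Th}\label{main}
Let $\norm{p^0-p^*}_1\leqslant R$ for some equilibrium $p^*$, let $\e>0$, and put $K=(R/(\mu\e))^{1/3}$. With any of the three steps, the mechanism returns a price $p\geqslant0$ such that
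\[
\norm{x(p)-c}_\infty\leqslant\e.
\]
With absolute constants, it uses
\begin{itemize}
\item[(a)] $O\big(n(\Phi(K)+\ln n)\big)$ responses with cost reports, in expectation;
\item[(b)] $O\big(n(\Phi(K)+\ln n)\ln(2n)\big)$ responses with quantities only, in expectation;
\item[(c)] $O\big(\Phi(n^{1/3}K)\big)$ rounds with quantities only, if the deterministic step of Section~3 is used.
\end{itemize}
\end{Th}

Apply the theorem to the demand $d$ of Lemma~\ref{price}, with $p^0=0$, $R=2\bar p_{max}/n$ and $\e=\delta c_{min}/2$. This gives the improvement of \eqref{old}.

\begin{Cor}\label{cor}
For $0<\sigma\leqslant\Delta$, the bounds (a)--(c) with
\[
K=\Big(\frac{4\bar p_{max}^2}{n^2\mu\sigma}\Big)^{1/3}
\]
suffice to find a price $p$ satisfying \eqref{goal} with $\delta=\sigma/\Delta$. In particular, the plan $(x_1(p),\dots,x_n(p))$ is feasible and costs at most $f^*+\sigma$.
\end{Cor}

For $\sigma>\Delta$ the plan $x_k=c/n$ is already good enough. Also, $\Phi(K)=t>1$ implies $K\geqslant\frac t2\exp(\frac t{2m})$. Hence there is an absolute constant $C$ such that the excess cost of an exactly feasible plan is at most
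\begin{align*}
\frac{C\bar p_{max}^2}{n^2\mu N^3}\exp\Big(-\frac N{Cm}\Big)&\quad\text{after $nN$ expected responses in case (a), for $N\geqslant C\ln(2n)$},\\
\frac{C\bar p_{max}^2}{n\mu N^3}\exp\Big(-\frac N{Cm}\Big)&\quad\text{after $N$ rounds in case (c), for $N\geqslant C$}.
\end{align*}
For one product this is linear convergence, which bisection also gives. The gain over known methods is for many products.

\begin{Rem}
The Center need not know $R$. The cost bound of a run holds whether or not the guessed radius is valid, and one round checks the output. Trying radii for which this bound doubles costs only a constant factor.
\end{Rem}

\begin{Rem}
Apart from the final passage to $p_+$, the proof uses only convexity and smoothness of the $\psi_k$. Consider any average of $n$ convex $L$-smooth functions with a minimizer within $\ell_1$ distance $R$ of the start. Then $O(n\ln(2n)+n^{2/3}(LR/\e)^{1/3})$ expected component values and gradients give a gradient of $\ell_\infty$ norm at most $\e$. By Lemmas~\ref{step} and~\ref{centroid}, $O(n\ln(2n)+n^{2/3}(LR^2/\sigma)^{1/3})$ of them give an objective gap at most $\sigma$.
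\end{Rem}

\section{Lower bound}

Here a mechanism may choose each producer and each price adaptively and at random. It receives cost reports and may do any computation.

\begin{Th}\label{lower}
Let $n\geqslant2$, $K=(R/(\mu\e))^{1/3}\geqslant48$ and $m\geqslant nK^4$. There are a demand $c$ and a starting price $p^0$ with the following property. For every mechanism using at most $nK/7200$ responses, there are cost functions as in Section~2, with an equilibrium satisfying $\norm{p^*-p^0}_1\leqslant R$, for which the output $p$ has $\norm{x(p)-c}_\infty>\e$ with probability at least $5/6$.
\end{Th}

By Markov's inequality, a mechanism that is always correct needs $\Omega(nK)$ responses in expectation. So for $n\geqslant2$ and $K\geqslant\max\{48,\ln n\}$, the dimension-free complexity of clearing the markets with cost reports is $\Theta(nK)$.

\section*{Conclusion}

Under the assumptions of \cite{IDGK}, the quadratic rate can be replaced by a cubic one, for a plan that is feasible and individually optimal at a common price. Quoting individual prices in random order improves the leading term of the bound on responses by a further factor $n^{1/3}$. That term is then optimal as a function of $n,\mu,R,\e$. We have not shown that the additive term $n\ln n$, or the extra logarithm without cost reports, is necessary. The lower bound requires many products and measures $R$ from a nonzero starting price, so it does not assert that Corollary~\ref{cor} is optimal in terms of $\bar p_{max}$.

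\section{Appendix}

\textbf{Proof of Lemma~\ref{price}.}
Let $F(z)=\min\{\sum_kf_k(x_k):x_k\geqslant0,\ \sum_kx_k=z\}$. This function is finite, convex and nondecreasing on $\R^m_+$. Moreover, $f^*=F(c)$ and $F(2c)-F(0)\leqslant\Delta$.

At any $d>0$, the function $F$ has a subgradient $p^*$, and $p^*\geqslant0$ by monotonicity. The optimal split of $d$ then maximizes $\sum_k(\ip{p^*}{x_k}-f_k(x_k))$, so $x(p^*)=d$. For $d=(1+\delta/2)c$,
\[
\tfrac12c_{min}\norm{p^*}_1\leqslant\ip{p^*}{2c-d}\leqslant F(2c)-F(d)\leqslant\Delta,
\]
which is the price bound. The first part of \eqref{goal} is immediate. The responses at a common price form a cheapest split of their sum. Their cost is therefore $F(x(p))$, and
\[
F(c)\leqslant F(x(p))\leqslant F((1+\delta)c)\leqslant F(c)+\delta\big(F(2c)-F(c)\big)\leqslant f^*+\delta\Delta.
\]
\qed

\medskip\noindent\textbf{Proof of Lemma~\ref{sweep}.}
By conditioning and induction, it suffices to treat one epoch from a fixed state. Put
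\[
d_k=s_k-x_k(\bar u),\qquad \bar d=\frac1n\sum_kd_k,\qquad V=\sum_k\norm{d_k}^2,\qquad \zeta^*=-x(\bar u)\in\partial\tilde r(\bar u).
\]

\emph{An estimate for both sweeps.} By the definition of $p_t$, there is $\zeta_t\in\partial\tilde r(p_t)$ with
\begin{equation}\label{opt}
v_{t-1}-p_t=\frac\eta n(\zeta_t+s)=\frac\eta n(\zeta_t-\zeta^*)+\eta\bar d.
\end{equation}
Define
\[
\alpha_t=\ip{x_{k_t}(p_t)-x_{k_t}(\bar u)}{p_t-\bar u},\qquad \chi_t=\ip{\zeta_t-\zeta^*}{p_t-\bar u},\qquad Q=\sum_{t=1}^n\Big(\alpha_t+\frac{\chi_t}n\Big).
\]
By \eqref{coco} and strong convexity,
\begin{equation}\label{ac}
\alpha_t\geqslant\mu\norm{x_{k_t}(p_t)-x_{k_t}(\bar u)}^2,\qquad \chi_t\geqslant\lambda\norm{p_t-\bar u}^2.
\end{equation}
Taking the inner product of \eqref{opt} with $p_t-\bar u$ gives
\begin{align*}
\norm{p_t-\bar u}&\leqslant\norm{v_{t-1}-\bar u}+\eta\norm{\bar d},\\
\norm{p_t-\bar u}^2&\leqslant\norm{v_{t-1}-\bar u}^2-\tfrac{2\eta}n\chi_t-2\eta\ip{\bar d}{p_t-\bar u}.
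\end{align*}
The definition of $v_t$, together with \eqref{ac} and $2\eta\leqslant\mu$, gives
\[
\norm{v_t-\bar u}^2\leqslant\norm{p_t-\bar u}^2-\eta\alpha_t+2\eta\ip{d_{k_t}}{p_t-\bar u}+2\eta^2\norm{d_{k_t}}^2.
\]
Consequently
\begin{equation}\label{rec}
\norm{v_t-\bar u}^2+\eta\Big(\alpha_t+\frac{\chi_t}n\Big)\leqslant\norm{v_{t-1}-\bar u}^2+2\eta\ip{d_{k_t}-\bar d}{p_t-\bar u}+2\eta^2\norm{d_{k_t}}^2.
\end{equation}

The price $p_t$ depends only on $k_1,\dots,k_{t-1}$. Given these indices, the mean of $d_{k_t}-\bar d$ is zero in the first sweep. In the second sweep it is the average of $d_k-\bar d$ over the $l=n-t+1$ unused indices. They form a uniformly random $l$-subset, so this average has second moment at most $V/(nl)$. Note that $\sum_{l=1}^n\sqrt{V/(nl)}\leqslant2\sqrt V$, that $\norm{\bar d}\leqslant\sqrt V$, and that $\E\norm{d_{k_t}}^2=V/n$.

Let $W^2=\max_{0\leqslant t\leqslant n}\E\norm{v_t-\bar u}^2$. Sum \eqref{rec} up to any index and apply the Cauchy--Schwarz inequality. Both $W^2$ and $\eta\E Q$ are then at most
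\[
\norm{v-\bar u}^2+4\eta\sqrt V\,(W+\eta\sqrt V)+2\eta^2V\leqslant\norm{v-\bar u}^2+14\eta^2V+\frac{W^2}2=\frac{\eta\Gamma+W^2}2.
\]
Hence in both sweeps
\begin{equation}\label{WQ}
W^2\leqslant\eta\Gamma,\qquad \E Q\leqslant\Gamma.
\end{equation}

\emph{The first sweep.} The conditional mean of $\alpha_t$ is $\frac1n\ip{x(p_t)-x(\bar u)}{p_t-\bar u}$. By convexity,
\[
\E[P(p^+)-P(\bar u)]\leqslant\frac1n\sum_t\E\ip{x(p_t)+\zeta_t}{p_t-\bar u}=\E Q\leqslant\Gamma.
\]

\emph{The second sweep.} By \eqref{ac} and convexity of the squared norm, the new state has $\Gamma'\leqslant Q/2$. Thus $\E\Gamma'\leqslant\Gamma/2$. The subgradient inequalities at $\bar u$ and $p_t$ give, for all $u$,
\begin{align*}
\underline\psi(u)&\geqslant\psi(\bar u)-\sum_t\alpha_t+\Big\langle\sum_ks'_k,\,u-\bar u\Big\rangle,\\
\tilde r(u)&\geqslant\tilde r(\bar u)-\chi_t+\ip{\zeta_t}{u-\bar u}+\frac\lambda2\big(\norm{u-p_t}^2+\norm{p_t-\bar u}^2\big).
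\end{align*}
The last term is at least $\frac\lambda4\norm{u-\bar u}^2$. When the updates are summed over a permutation, the stored plans cancel, so that $\sum_ks'_k+\frac1n\sum_t\zeta_t=(v_0-v_n)/\eta$. Average the second inequality over $t$, add the first, and minimize over $u$:
\[
\min\underline P\geqslant P(\bar u)-Q-\frac{\norm{v_0-v_n}^2}{\eta^2\lambda}.
\]
By \eqref{WQ}, the last fraction has mean at most $4W^2/(\eta^2\lambda)\leqslant\Gamma$. This proves the third bound. \qed

\medskip\noindent\textbf{Proof of Lemma~\ref{step}.}
\emph{With cost reports.} The vector $G$ is a subgradient of $\underline\psi+r$ at $\hat u$, so $a\leqslant\underline\psi+r\leqslant h$. If the procedure returns $(y,G)$, then for all $u$
\[
h(y)-2\theta<2h(p^+)-h(y)\leqslant a(q)-\frac{\norm G^2}\lambda\leqslant h(u)+\ip G{q-u}-\frac{\norm G^2}{2\lambda}.
\]
This is (S2). The outcome (S1) is checked directly.

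To count epochs, put
\[
D=P(p^+)-\min\underline P,\qquad B=\frac\lambda2\norm{p^+-q'}^2+\frac12\big(h(y)-a(y)\big).
\]
Since $\min\underline P=a(q')-\norm G^2/(2\lambda)$ and $a(q)=2a(q')-a(y)$, the test is equivalent to $D\leqslant B$. By \eqref{breg},
\[
h(y)-a(y)\geqslant\psi(y)-\underline\psi(y)\geqslant\frac\mu2\sum_k\norm{x_k(y)-s'_k}^2.
\]
Also $D\geqslant\frac\lambda2\norm{p^+-\bar u}^2$. Therefore, in epoch $j$,
\begin{align*}
\Gamma_0&\leqslant\lambda\norm{q'-p^+}^2+\mu\sum_k\norm{x_k(y)-s'_k}^2+\lambda\norm{p^+-\bar u}^2+\mu\sum_k\norm{s'_k-x_k(\bar u)}^2\\
&\leqslant4B+2D+2\Gamma_{j+1}.
\end{align*}
For the analysis, let the epochs continue forever. A failed test in epoch $j$ implies $\Gamma_0<6D+2\Gamma_{j+1}$. By Lemma~\ref{sweep}, the right side is nonnegative with mean at most $19\cdot2^{-j}\Gamma_0$. So the test fails with probability at most $19\cdot2^{-j}$, also when $\Gamma_0=0$. The expected number of epochs is at most $1+\sum_{j\geqslant0}\min\{1,19\cdot2^{-j}\}<8$. An epoch with its test takes $3n$ responses, and the initialization takes $n$.

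\emph{With quantities only.} The optimality condition for $y'$ gives $\xi\in\partial P(y')$, so $G\in\partial h(y')$. After squaring, the test reads $\ip G{q-y'}\geqslant\norm G^2/(2\lambda)$. Together with $h(y')-h(u)\leqslant\ip G{y'-u}$, this gives (S2).

The inequality of Section~3, applied to $P$ at $p^+$, yields
\[
\norm\xi^2\leqslant4L^2\norm{y'-p^+}^2\leqslant8L\big(P(p^+)-P(\bar u)\big).
\]
Further, $\Gamma_0\leqslant\frac12(\lambda+L)\norm{q-\bar u}^2$, and $\lambda\norm{y'-\bar u}\leqslant\norm\xi$ by strong convexity. A failed test thus implies $\lambda\norm{q-\bar u}<2\norm\xi$. By Lemma~\ref{sweep} and Markov's inequality, in epoch $j$ this has probability at most $16L(\lambda+L)\lambda^{-2}2^{-j}\leqslant n^22^{-j}$. So there are $O(\ln(2n))$ epochs in expectation, each taking $4n$ responses with its test. \qed

\medskip\noindent\textbf{Proof of Lemma~\ref{centroid}.}
We use four classical facts.
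\begin{itemize}
\item Marginals of log-concave functions are log-concave (Pr\'ekopa; see \cite{LV}).
\item Under a log-concave density, a closed halfspace containing the mean has probability at least $1/e$ (Gr\"unbaum's inequality in the form of \cite{LV}).
\item A centered Gaussian vector $Y$ satisfies $\Pr(|Y_i|\leqslant a_i\text{ for all }i)\geqslant\prod_i\Pr(|Y_i|\leqslant a_i)$ \cite{Si}.
\item If bounded nonnegative functions of independent real variables are all nonincreasing in each variable, the mean of their product is at least the product of their means \cite{Ha}.
\end{itemize}

\emph{The parameters.} The function $\omega$ is continuous, nondecreasing and log-concave, and $w$ is bounded above on $S$. So $Z$ is finite, continuous and log-concave. If $Z(0)>0$, then $Z(s)\to\infty$ as $s\to\infty$, and $\theta$ exists. For $s=4\theta$ and $w>0$, the ratio
\[
\frac{\omega(w+s)}{\omega(w)}=\exp\Big(\ln\Big(1+\frac sw\Big)+\frac{As}{w(w+s)}\Big)
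\]
is convex in $w$. Its mean under the current density is at most $Z(s)/Z(0)=6/5$. By Jensen's inequality, so is its value at $\hat w$. Hence $s\leqslant\hat w/5$ and $As\leqslant\frac65\ln(\frac65)\hat w^2\leqslant\hat w^2/4$. In other words, $\tau\leqslant1/5$ and $\hat w/\tau\geqslant4A$. With $\gamma=\sqrt{2A/\Lambda}$, the inequality between arithmetic and geometric means gives
\begin{equation}\label{margin}
\frac{\norm G^2}{2\Lambda\tau}+\frac{\hat w}4\geqslant\gamma\norm G.
\end{equation}

\emph{The mass decreases.} Under rule (i), the new mass is $Z(-\theta)\leqslant(5/6)^{1/4}Z(0)$, by log-concavity. Under rule (ii), the cut passes through the mean and $\omega$ is nondecreasing. So the new mass is at most
\[
(1-1/e)Z(0)+\big(Z(4\theta)-Z(0)\big)\leqslant\tfrac56Z(0).
\]
Under rule (iii) we have $G\ne0$, because $G=0$ would give $\ell(y)=2\theta$. The new mass is at most $(1-1/e)Z(0)\leqslant\frac56Z(0)$. The initial mass is at most $g^2/2$. After $T_1$ uses of (i) and $T_2$ uses of (ii) or (iii), therefore,
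\begin{equation}\label{Zup}
Z(0)\leqslant\tfrac12g^2(5/6)^{T_1/4+T_2}.
\end{equation}

\emph{The solution is not removed.} Let $\mathcal E(y)=h(y)-h(u^*)$. Let $U$ be the set of $u$ with $|\ip G{u-u^*}|\leqslant\gamma\norm G$ for every $G$ used so far in (ii) or (iii). We claim that
\begin{equation}\label{inv}
U\times(-\infty,\mathcal E(y)]\subset S.
\end{equation}
This holds at the start. Rule (i) preserves it, since $\mathcal E(y')\leqslant\mathcal E(y)-\theta$. For the other rules, let $u$ belong to the updated set $U$. Since $\ell$ is affine,
\[
\ip G{u-z}\leqslant\gamma\norm G+\ell(z)-\ell(u^*),\qquad \ell(z)=\frac{2\theta-(1-\tau)\ell(y)}\tau-\frac{\norm G^2}{2\Lambda\tau}.
\]
Also $\ell(u^*)\geqslant\mathcal E(y')\geqslant0$ by (S2).

Under rule (iii), the first fraction is at most $-\theta/\tau=-\hat w/4$. By \eqref{margin}, $\ip G{u-z}\leqslant0$, as required.

Under rule (ii), the first fraction is at most $3\theta/\tau=3\hat w/4$. By \eqref{margin}, $\ip G{u-z}\leqslant\hat w-\mathcal E(y')$. Moreover, $\mathcal E(y')\leqslant\mathcal E(y)+\ell(y)\leqslant\mathcal E(y)+4\theta$. So every point $(u,w)$ with $w\leqslant\mathcal E(y')-4\theta$ lies in the old $S$ and survives the cut. The translation restores \eqref{inv}.

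\emph{The set $U$ has large measure.} Let $Y$ have independent centered Laplace coordinates of scale $b'=\gamma/6$. By Chebyshev's inequality, each event $|\ip GY|\leqslant\gamma\norm G$ has probability at least $17/18$. We combine these events by the Gaussian mixture argument of \cite{ENT}. Write $Y_j=b'\sqrt{2E_j}\,N_j$, with independent standard exponential $E_j$ and standard normal $N_j$. Given the $E_j$, apply \v Sid\'ak's inequality. Each resulting factor is nonincreasing in every $E_j$, so Harris's inequality gives
\[
\Pr(u^*+Y\in U)\geqslant(17/18)^{T_2}.
\]
Now $b'/b=(\nu/M)^{3/2}\leqslant1$ and $\norm{u^*-y^0}_1/b\leqslant6\nu$. Thus $\pi(u^*+v)$ is at least $e^{-6\nu}(b'/b)^m$ times the density of $Y$ at $v$, and
\[
\int_U\pi\geqslant e^{-6\nu}(\nu/M)^{3m/2}(17/18)^{T_2}.
\]

\emph{Comparison.} Suppose that the output has $\mathcal E(y)>g'$. We have $\int_{g'/2}^{g'}\omega\geqslant\frac38(g')^2e^{-\nu}$ and $\Phi(M)=\nu+m\ln(M/\nu)$. So \eqref{inv} gives
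\[
Z(0)\geqslant\tfrac38(g')^2e^{-7\Phi(M)}(17/18)^{T_2}>0.
\]
Hence the method did not stop early, and $T_1+T_2=T$. Comparing with \eqref{Zup},
\[
\frac T{22}\leqslant\frac{T_1}4\ln\frac65+T_2\ln\frac{17}{15}\leqslant7\Phi(M)+2\ln\frac g{g'}+\ln\frac43<8\Phi(M)+2\ln\frac g{g'}.
\]
This contradicts the choice of $T$. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{main}.}
We show by induction that
\begin{equation}\label{ek}
\varphi(y_i)\leqslant\varphi(u)+\rho_i\norm{u-y_i}_1+g_i\qquad\text{for all }u.
\end{equation}
For $i=0$ this is Lemma~\ref{centroid}. Its assumptions hold because $\varphi(p^0)-\varphi(p^*)\leqslant LR^2/2$ and $g_0\leqslant\e R\leqslant\bar LR^2$. For $i\geqslant1$, the induction hypothesis shows that the objective of stage $i$ satisfies
\[
h(u)\geqslant h(y_{i-1})-g_{i-1}+2^{-i-1}\e\norm{u-y_{i-1}}_1.
\]
So $h$ has a minimizer within $\ell_1$ distance $2^{i+1}g_{i-1}/\e$ of $y_{i-1}$, and its initial gap is at most $g_{i-1}$. Lemma~\ref{centroid} gives $h(y_i)\leqslant h(u)+g_i$ for all $u$. The triangle inequality turns this into \eqref{ek}.

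At the last stage, apply \eqref{ek} to the points obtained from $y_i$ by changing coordinate $j$ by $\pm t$. Smoothness gives $t|\partial_j\varphi(y_i)|\leqslant\rho_it+g_i+Lt^2/2$. With $t=\sqrt{2g_i/L}$ we get
\[
\norm{x(p)-c}_\infty=\norm{\nabla\varphi(y_i)}_\infty\leqslant\rho_i+\sqrt{2Lg_i}\leqslant\e.
\]

It remains to count steps. In stage $0$ we have $M=\bar K^2/\bar\nu$, so $\Phi(M)\leqslant2\Phi(\bar K)$, and $g/g'=(\bar L/\Lambda)M^3$. In stage $i\geqslant1$ we have $g/g'=32$ and
\[
\frac{\Lambda(2^{i+1}g_{i-1}/\e)^2}{g_i}=(16\,\bar\nu\,2^{-i})^3,
\]
so this stage takes $O(1+\bar\nu2^{-i})$ steps. There are $O(1+\ln(\bar\nu\bar L/\Lambda))$ stages. The total number of steps is therefore always
\[
O\big(\Phi(\bar K)+\ln(\bar L/\Lambda)\big).
\]
For $\Lambda=L$ this proves (c). For $\Lambda=224/\mu$ we have $\Phi(\bar K)\leqslant7\Phi(K)$ and $\bar L/\Lambda\leqslant n$. Lemma~\ref{step}, applied conditionally on the input of each step, proves (a) and (b). \qed

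\medskip\noindent\textbf{Proof of Theorem~\ref{lower}.}
\emph{The instances.} Let $T$ be the largest multiple of $4$ not exceeding $K/6$, so that $T\geqslant8$ and $T\geqslant K/12$. Write $e_j$ for the coordinate vectors and put
\[
a=\frac R{3T^2},\qquad \beta=\frac a\mu\geqslant\e,\qquad c=2n\beta\one+\beta e_1,\qquad p^0=2a\one.
\]
Let $j_1=1$, and let $j_2,\dots,j_T$ be a uniformly random sequence of distinct other coordinates. Put $J=\{j_1,\dots,j_T\}$. The \emph{links} are $z_t=e_{j_t}-e_{j_{t+1}}$ for $t<T$ and $z_T=e_{j_T}$.

Split the producers into two groups, each of size at least $n/3$. Choose the owner $k_t$ of link $t$ independently and uniformly, from the first group for odd $t$ and from the second for even $t$. Links with the same owner then have disjoint supports. Define
\begin{align*}
B_k&=\{v\geqslant0:\ \ip\one v\leqslant R,\ \ip{z_t}v\leqslant a\text{ whenever }k_t=k\},\\
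f_k(x)&=\frac\mu2\norm x^2+\max_{v\in B_k}\ip v{x-2\beta\one}.
\end{align*}
These costs satisfy the assumptions of Section~2. Given $p$, let $v^k$ be any minimizer over $B_k$ of
\begin{equation}\label{resp}
2\beta\ip\one v+\frac1{2\mu}\norm{(p-v)_+}^2,
\end{equation}
and let $x_k=(p-v^k)_+/\mu$. The optimality condition says that $v^k$ maximizes $\ip v{x_k-2\beta\one}$ over $B_k$. Hence $x_k=x_k(p)$. In particular, $p$ and $v^k$ determine the response and its cost.

Define $x_k^*=2\beta\one+\beta\sum_{t:k_t=k}z_t$. Then $x_k^*\geqslant\beta\one$ and $\sum_kx_k^*=c$. Let $u^*$ be the vector supported on $J$ with $\ip{z_t}{u^*}=a(1+\norm{z_t}^2)$ for all $t$. Its entries on $J$ lie in $[2a,3aT]$, so $\norm{u^*}_1\leqslant R$. Put $p^*=p^0+u^*$ and
\[
v^{k*}=p^*-\mu x_k^*=u^*-a\sum_{t:k_t=k}z_t.
\]
This vector belongs to $B_k$ and makes all links of producer $k$ tight. So it maximizes $\ip v{x_k^*-2\beta\one}$ over $B_k$. Therefore $x_k(p^*)=x_k^*$, and $p^*$ is an equilibrium.

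\emph{The late links stay slack.} Fix the random seed of the mechanism. Append $n$ queries at its output price, first to the first group and then to the second. There are at most $nT/600$ original queries and at most $nT$ in all.

Consider a simulation with a counter $t$, initially $0$. On a query to producer $k$, first increase $t$ by one if $t<T$ and $k=k_{t+1}$. Then answer using a minimizer $v$ of \eqref{resp}, chosen by a fixed rule, with all links after the $t$-th deleted from $B_k$. On histories that no instance produces, the mechanism is extended arbitrarily within its budget.

Call the query \emph{bad} if $v_{j_l}>a/2$ for some $l\geqslant t+2$. Every deleted link of producer $k$ has index $l\geqslant t+2$, because consecutive links have different owners. So if the query is not bad, then $v\in B_k$ and the answer is the true one.

The simulation up to this point depends only on the owners and on $j_1,\dots,j_{t+1}$. At most $2R/a=6T^2$ coordinates of $v$ exceed $a/2$. Thus some query is bad with probability at most $nT\cdot6T^3/(m-T)\leqslant1/12$.

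When the counter reaches $t$, the owner $k_{t+1}$ is still uniform in its group. So the counter leaves this value within $n/60$ queries with probability at most $1/20$. If it reaches $T/4$ during the original queries, at most $T/10$ of its first $T/4$ values lasted longer than that. Then at least $3T/20$ were left this quickly, whereas the expected number of such values is at most $T/80$. This event has probability at most $1/12$.

The appended queries increase the counter by at most $2$. Hence, with probability at least $5/6$, no query is bad and the final counter is at most $T/4+1\leqslant T/2-1$. On this event the simulation is the true run, and at the output price
\begin{equation}\label{slack}
\ip{z_l}{v^{k_l}}\leqslant a/2\qquad\text{for all }l>T/2.
\end{equation}

\emph{A clearing price cannot satisfy \eqref{slack}.} Suppose that \eqref{slack} holds and $\norm{x(p)-c}_\infty\leqslant\e$. Put $y_k=x_k-2\beta\one$ and $y_k^*=x_k^*-2\beta\one$. A subscript $J$ denotes restriction to the coordinates in $J$.

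The vector $v^k$ solves the linear program $\max_{v\in B_k}\ip{y_k}v$. Let $\lambda_k\geqslant0$ be an optimal multiplier of the constraint $\ip\one v\leqslant R$. The other constraints do not couple $J$ with its complement. So $y_{kj}=\lambda_k$ whenever $j\notin J$ and $v^k_j>0$, and
\begin{equation}\label{lp}
\ip{y_k}{v^k-v^{k*}}_J\geqslant\lambda_k\ip\one{v^k-v^{k*}}_J\geqslant-\lambda_k\sum_{j\notin J}v^k_j.
\end{equation}

Let $I$ be the set of $k$ for which the last sum is positive. We claim that $\sum_{k\in I}\lambda_k\leqslant\e$. Assume $I\ne\emptyset$, and let $j'$ have the largest price among the coordinates outside $J$. For $k\in I$, some $j\notin J$ has $p_j=\mu(2\beta+\lambda_k)+v^k_j$, so $p_{j'}/\mu-2\beta>\lambda_k$. For every producer $k$, the number $y_{kj'}$ equals either $\lambda_k$ or $p_{j'}/\mu-2\beta$. It is therefore nonnegative, and it is at least $\lambda_k$ for $k\in I$. Since $\sum_ky_{kj'}\leqslant\e$, the claim follows.

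By \eqref{lp}, the claim and \eqref{slack},
\[
\sum_k\ip{y_k-y_k^*}{v^k-v^{k*}}_J\geqslant-\e R+\beta\sum_{t=1}^T\big(a-\ip{z_t}{v^{k_t}}\big)\geqslant-\e R+\frac{\beta aT}4.
\]
Put $\xi_k=(v^k-p)_+$. Its support is disjoint from that of $x_k$, and
\[
p-p^*=\mu(x_k-x_k^*)+(v^k-v^{k*})-\xi_k.
\]
Take the inner product with $x_k-x_k^*$ on $J$ and sum over $k$. With $D=\norm{(x_1-x_1^*)_J}$ and $H=\norm{(\xi_1)_J}_1$, dropping nonnegative terms gives
\[
\ip{x(p)-c}{p-p^*}_J\geqslant\mu D^2+\beta H-\e R+\frac{\beta aT}4.
\]
The left side is at most $\e\norm{(p-p^*)_J}_1\leqslant\e(\mu\sqrt TD+2R+H)$. Since $\beta\geqslant\e$, we obtain
\[
\frac{\beta aT}4\leqslant3\e R+\frac{\mu\e^2T}4<4\e R.
\]
But $\beta aT/4=R^2/(36\mu T^3)\geqslant6\e R$, a contradiction.

So for every seed, the mechanism fails with probability at least $5/6$ over the instance. Averaging over the seeds gives one instance on which it fails with probability at least $5/6$. \qed

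\end{document}
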